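# Robust quasi-concave choice functions: near-quadratic evaluation, strict comparisons and graded comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who has answered finitely many pairwise comparisons can be represented by the worst-case increasing, quasi-concave, Lipschitz choice function that agrees with the answers. On a finite sample space, Haskell, Huang and Xu evaluate this function by a mixed-integer linear program. The best subsequent method solves $O(J^2)$ linear programs, where $J$ is the number of prospects compared, and its cost is cubic in $J$. We show that $J$ runs of a cutting plane method suffice. For prospects with $d$ coordinates, the cost is $O(J^2d^2+Jd^4)$ times a logarithmic factor that accounts for the accuracy. The exponent of $J$ is optimal under the Orthogonal Vectors hypothesis. The underlying scheme also gives exact values on an arbitrary sample space, and it accepts strict comparisons, which can change the robust value by any amount. Finally, we allow comparisons with prescribed margins. We reduce this model to the recently solved contraction fixed point problem, which yields exact evaluation in polynomial time, and we show that it contains simple stochastic games already for $d=2$.

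## 1 Introduction

An analyst who optimizes on behalf of a decision maker rarely knows the objective. Usually there are a few accepted axioms and the answers to a questionnaire. Preference robust optimization (PRO) judges each prospect by the least favorable choice function compatible with this information. Its usefulness depends on which answers the model can accept and on how quickly the worst case can be computed.

Armbruster and Delage [1] carry out this program for expected utility, and Delage and Li [5] do so for convex risk measures. Their ambiguity sets are convex, which leads to linear programming formulations.

Haskell, Huang and Xu [8] assume only that the choice function is increasing, quasi-concave and Lipschitz, and they allow several attributes. The ambiguity set is then nonconvex. Their main result [8, Theorem 4.6] concerns a finite sample space and weak comparisons. It expresses the robust choice function as the value of a disjunctive program, and hence of a mixed-integer linear program with order $J^2$ binary variables. Here $J$ counts the prospects in the data.

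Wu, Haskell, Huang and Xu [16] remove the binary variables. Their sorting algorithm finds the worst-case values in decreasing order, and in each round it solves one linear program for each remaining prospect. This takes $O(J^2)$ linear programs, of total size of order $J^3d$ when prospects have $d$ coordinates. To our knowledge it is the best available method. Once these values are known, the robust decision follows from a binary search [16, 17].

Quah and Tang [13] study a related ordinal question. They characterize the collections of weak and strict comparisons that extend to a convex preference, and they give a test for this property. Their test does not involve a Lipschitz bound or worst-case values.

This paper strengthens the evaluation theorems of [8, 16] in three respects.

- **Near-quadratic evaluation.** In the model of [8, 16], we obtain all worst-case values to accuracy $\epsilon$ from $J$ runs of a cutting plane method. The cost is $O((J^2d^2+Jd^4)\log(2JdD/\epsilon))$ operations, where $D$ bounds the diameter of the data (Theorem 5.4). A running time of $J^{2-\alpha}d^{O(1)}$ with $\alpha>0$ would refute the Orthogonal Vectors hypothesis (Theorem 5.6).

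- **Strict comparisons and general sample spaces.** Suppose that $m$ prospects are declared strictly better than some other prospect. On any sample space, we compute the exact values from $O((m+1)J^2)$ convex programs in at most $J$ variables (Theorem 5.2). On a finite sample space, the fast algorithm extends to this case with $(m+1)J$ cutting plane runs. Strict answers cannot be replaced by weak ones without loss (Example 3.2).

- **Graded comparisons.** Suppose that each answer also specifies a margin of preference. On a finite sample space, the exact values can still be computed in polynomial time (Theorem 6.2). This is the only result that relies on the recent algorithm of OpenAI for contraction maps, presented in [6]. We also prove that any such result must solve simple stochastic games (Theorem 6.3).

Several ingredients come from earlier work. The support function description is that of [8, 12], and fixing values from the top down is the idea of [16]. Our ranks are modeled on Jurdziński's progress measures [9]. We suspend a cutting plane method until its current point is refuted, as in on-line learning of halfspaces [10] and in the spirit of watched literals [11]. A connection between constraint systems of our lattice type and stochastic games appears in Bodirsky and Mamino [2].

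Section 2 fixes notation and Section 3 defines the model. Section 4 reduces evaluation to a problem in $J$ unknowns. Section 5 solves that problem for weak and strict comparisons, and Section 6 solves it for graded ones. Section 7 returns to the choice of a decision, and Section 8 concludes. Two standard facts are proved in the Appendix.

## 2 Preliminaries

Let $\Omega$ be any sample space. Let $\mathcal L$ be a normed vector lattice of prospects $X:\Omega\to\mathbb R^n$, ordered component-wise. Examples are the bounded measurable prospects with the supremum norm and the spaces $L^p$. We write $Z_+$ for the positive part of $Z$ and $\Delta(A)$ for the probability vectors on a finite set $A$.

**Definition 2.1.** For $L>0$, let $\mathcal R_L$ be the set of increasing, quasi-concave, $L$-Lipschitz functions $\rho:\mathcal L\to\mathbb R$. Here "increasing" is meant in the weak sense.

Put $g(Z)\triangleq L\|Z_+\|$. This function is nonnegative, increasing and sublinear. A function $\rho$ is increasing and $L$-Lipschitz if and only if
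$$\rho(X)-\rho(Z)\le g(X-Z)\qquad\text{for all }X,Z\in\mathcal L.\tag{1}$$
Necessity follows from $X\le Z+(X-Z)_+$, and sufficiency is immediate.

Let $\mathcal K$ be the set of linear functionals $s$ on $\mathcal L$ with $s\le g$. It is convex, contains $0$, and is compact for pointwise convergence. For a nonempty finite family of $a_i\in\mathcal L$ and $b_i\in\mathbb R$, Proposition A.1 gives
$$\max_{s\in\mathcal K}\min_{i\in A}\{s(a_i)-b_i\}=\min_{p\in\Delta(A)}\Big\{g\Big(\sum_ip_ia_i\Big)-\sum_ip_ib_i\Big\}.\tag{2}$$

If $s\in\mathcal K$ and $\phi:\mathbb R\to\mathbb R$ is increasing and $1$-Lipschitz, then $\phi\circ s\in\mathcal R_L$. Any finite-valued infimum of members of $\mathcal R_L$ also belongs to $\mathcal R_L$.

The next assumption is in force only where it is stated.

**Assumption 2.2.** The sample space is finite, so that $\mathcal L=\mathbb R^d$ with $d=n|\Omega|$. The norm is $\|\cdot\|_\infty$ or $\|\cdot\|_1$, and $L=1$.

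The first norm gives $\mathcal K=\{s\ge0:\|s\|_1\le1\}$, as in [16]. The second gives $\mathcal K=[0,1]^d$, as in the program of [8]. Taking $L=1$ only fixes the unit of value.

## 3 Robust preferences model

The data are pairs $(W_i,Y_i)$ with margins $\delta_i\in\mathbb R$, indexed by two finite sets $\mathcal I_\ge$ and $\mathcal I_>$. They define the ambiguity set
$$\mathcal S\triangleq\left\{\rho\in\mathcal R_L:\ \rho(0)=0,\ \begin{array}{l}\rho(W_i)-\rho(Y_i)\ge\delta_i\ \ (i\in\mathcal I_\ge),\\ \rho(W_i)-\rho(Y_i)>\delta_i\ \ (i\in\mathcal I_>)\end{array}\right\}.$$
Comparisons in $\mathcal I_\ge$ are *weak* and those in $\mathcal I_>$ are *strict*. We call the data *ordinal* if every margin is zero, and *graded* in general. The model of [8] has weak ordinal data.

**Definition 3.1** (Robust choice function [8]). For a benchmark $Y\in\mathcal L$, let
$$\psi(X)=\psi(X;\mathcal S,Y)\triangleq\inf_{\rho\in\mathcal S}\{\rho(X)-\rho(Y)\}.$$

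In a convex ambiguity set, relaxing feasible strict linear inequalities does not change such an infimum. The present model behaves differently.

**Example 3.2.** Take $\mathcal L=\mathbb R^2$ with the supremum norm and $L=1$. Let $Y=0$, $X=(M,-M)$ and $W=2X$, where $M>0$.

If the only answer is $\rho(W)\ge\rho(X)$, then $\rho(z)=\max\{z_2,-M\}$ belongs to $\mathcal S$. Hence $\psi(X)=-M$, which is the bound given by Lipschitz continuity alone.

If the answer is $\rho(W)>\rho(X)$, then $\rho(X)\ge\min\{\rho(Y),\rho(W)\}$ forces $\rho(X)\ge\rho(Y)$. The functions $\rho(z)=\alpha z_1$ with $\alpha\downarrow0$ now give $\psi(X)=0$.

## 4 Support function representation

This section extends the finite-dimensional reductions of [8, 16, 17] to our setting. We start with a version of Plastria's support theorem [12] that needs no assumption on the dimension.

**Proposition 4.1.** Let $\rho\in\mathcal R_L$ and $X,\theta_1,\dots,\theta_J\in\mathcal L$. There is $s\in\mathcal K$ such that $s(\theta_i-X)\ge\rho(\theta_i)-\rho(X)$ whenever $\rho(\theta_i)>\rho(X)$.

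*Proof.* Let $b_i=\rho(\theta_i)-\rho(X)$ and $A=\{i:b_i>0\}$. We may assume $A\ne\emptyset$. For $p\in\Delta(A)$, put $Z=\sum_ip_i\theta_i-X$ and $\bar b=\sum_ip_ib_i>0$. By (2), it suffices to show that $g(Z)\ge\bar b$.

Suppose that $g(Z)<\bar b$, and let $Z_i=\theta_i-(b_i/\bar b)Z$. By (1),
$$\rho(Z_i)\ge\rho(\theta_i)-(b_i/\bar b)\,g(Z)>\rho(X)\qquad(i\in A).$$
Since $\sum_ip_iZ_i=X$, this contradicts quasi-concavity. ∎

### 4.1 The value problem

Let $\Theta=\{\theta_1,\dots,\theta_J\}$ be a set of distinct prospects that contains $\theta_1=Y$ and all $W_i,Y_i$. We may add any prospect that we wish to evaluate. Put $N=\{1,\dots,J\}$. A comparison of $\theta_j$ against $\theta_k$ with margin $\delta$ is recorded as a triple $(j,k,\delta)$ in $\mathcal E_\ge$ or $\mathcal E_>$.

We also fix lower bounds $l_j\in\mathbb R\cup\{-\infty\}$ with $\bar l\triangleq\max_jl_j$ finite. The benchmark model uses $l=(0,-\infty,\dots,-\infty)$. General $l$ covers the value problem of [16], as stated in [17, Problem (7)].

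**Definition 4.2.** A vector $v\in\mathbb R^J$ is *admissible* if the following hold.

- (A1) $v\ge l$.
- (A2) $v_j-v_k\ge\delta$ for $(j,k,\delta)\in\mathcal E_\ge$, and $v_j-v_k>\delta$ for $(j,k,\delta)\in\mathcal E_>$.
- (A3) For each $j$ there is $s_j\in\mathcal K$ with $s_j(\theta_i-\theta_j)\ge v_i-v_j$ whenever $v_i>v_j$.

The *value problem* is to decide whether admissible vectors exist and, if they do, to find their component-wise infimum $v^*$.

Condition (A3) is the disjunctive constraint of [8]. It implies
$$v_i-v_j\le g(\theta_i-\theta_j)\qquad(i,j\in N),\tag{3}$$
so $v^*$ is finite. The component-wise minimum of two admissible vectors is admissible: for (A3) at $j$, use the functional of the vector that is smaller at $j$. Therefore $v^*$ is a limit of admissible vectors.

### 4.2 The worst-case choice function

For $v\in\mathbb R^J$, define
$$E_v(X)\triangleq\min_{s\in\mathcal K}\max_{i\in N}\big\{v_i-(s(\theta_i-X))_+\big\}.$$
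Clearly $E_v$ is increasing in $v$, and $|E_v(X)-E_{v'}(X)|\le\|v-v'\|_\infty$.

**Theorem 4.3.**

(i) $E_v$ is the least $\rho\in\mathcal R_L$ with $\rho(\theta_i)\ge v_i$ for all $i$. Condition (A3) holds if and only if $E_v(\theta_j)=v_j$ for all $j$.

(ii) With $N_k=\{i:v_i\ge v_k\}$,
$$E_v(X)=\max_{k\in N}\min\Big\{v_k,\ \max_{p\in\Delta(N_k)}\Big[\sum_ip_iv_i-g\Big(\sum_ip_i\theta_i-X\Big)\Big]\Big\}.\tag{4}$$

(iii) Let $l=(0,-\infty,\dots,-\infty)$. Then $\mathcal S\neq\emptyset$ if and only if admissible vectors exist. In that case $\psi=E_{v^*}$ and $\psi(\theta_j)=v^*_j$ for all $j$.

*Proof.* The definition of $E_v$ gives
$$E_v(X)\le t\iff\text{some }s\in\mathcal K\text{ has }s(\theta_i-X)\ge v_i-t\text{ whenever }v_i>t.\tag{5}$$

Part (i). For fixed $s$, the inner maximum is an increasing $1$-Lipschitz function of $s(X)$. Hence $E_v\in\mathcal R_L$. The term $i=j$ shows that $E_v(\theta_j)\ge v_j$. If $\rho\in\mathcal R_L$ and $\rho(\theta_i)\ge v_i$ for all $i$, then Proposition 4.1 and (5) with $t=\rho(X)$ give $E_v(X)\le\rho(X)$. The last assertion is (5) with $X=\theta_j$ and $t=v_j$.

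Part (ii). Let $A=\{i:v_i>t\}$. By (5) and (2), $E_v(X)>t$ if and only if $A\ne\emptyset$ and the bracket in (4) exceeds $t$ for some $p\in\Delta(A)$. The sets $N_k$ with $v_k>t$ are subsets of $A$, and one of them equals $A$ when $A\neq\emptyset$. So the two sides of (4) exceed the same numbers $t$.

Part (iii). If $\rho\in\mathcal S$, then $v_i=\rho(\theta_i)-\rho(Y)$ defines an admissible vector by Proposition 4.1. Part (i) gives $\rho(X)-\rho(Y)\ge E_v(X)\ge E_{v^*}(X)$.

Conversely, if $v$ is admissible, then $E_v-E_v(0)\in\mathcal S$ by part (i). Thus $\psi(X)\le E_v(X)-v_1\le E_v(X)$. Letting $v\to v^*$ gives $\psi=E_{v^*}$, and also $E_{v^*}(\theta_j)=v_j^*$. ∎

## 5 Level sweep

Throughout this section the data are ordinal, and we write comparisons as pairs $(j,k)$. Let
$$H\triangleq\{j:(j,k)\in\mathcal E_>\text{ for some }k\},\qquad m\triangleq|H|.$$
The model of [8, 16] has $m=0$.

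### 5.1 The algorithm

We lower a level $t$ and give each index a *rank* $r_j\in\{0,\dots,m+1\}$. To *promote* $j$ is to increase $r_j$ by one. When $r_j$ reaches $m+1$, the index becomes *settled* and receives the value $\hat v_j=t$. Let $C$ be the set of settled indices. The ranks and the settled values form the *state*. Informally, $r_j$ counts the strict steps that must lie below $j$ if its value is less than $t$. There is room for only $m$ such steps.

Put $b_i(t)=\hat v_i-t$ for $i\in C$ and $b_i(t)=0$ otherwise. For $j\notin C$, let $A_j=\{i:r_i>r_j\}$, so that $C\subseteq A_j$. Define
$$\sigma_j(t)\triangleq\max_{s\in\mathcal K}\min_{i\in A_j}\{s(\theta_i-\theta_j)-b_i(t)\}=\min_{p\in\Delta(A_j)}\Big\{g\Big(\sum_ip_i(\theta_i-\theta_j)\Big)-\sum_ip_ib_i(t)\Big\},\tag{6}$$
with $\sigma_j(t)=+\infty$ if $A_j=\emptyset$.

Given a tolerance $\eta\ge0$, an unsettled index $j$ *may be promoted* if one of the following holds.

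- (P1) $t\le l_j$.
- (P2) Some $(j,k)\in\mathcal E_\ge$ has $r_k>r_j$, or some $(j,k)\in\mathcal E_>$ has $r_k\ge r_j$.
- (P3) $\sigma_j(t)\le\eta$.

The state is *stable at level $t$* if every unsettled $j$ fails (P1) and (P2) and has $\sigma_j(t)>0$.

> **Algorithm 1 (Level sweep).**
>
> **Step 1.** Set $t=\bar l+1$ and $r_j=0$ for all $j$.
>
> **Step 2.** Perform permitted promotions, ending in a state that is stable at level $t$. If an index becomes settled while $t>\bar l$, stop at once and report "inconsistent".
>
> **Step 3.** If $C=N$, return $\hat v$. Otherwise choose $t'<t$ such that the state is stable at every level in $(t',t]$. Set $t=t'$ and go to Step 2.

We give two implementations below. Both are covered by the next proposition.

**Proposition 5.1.** Suppose that $\zeta\ge0$ satisfies, in every state and at every level,
$$\sigma_j(t)\le\eta\ \Longrightarrow\ \sigma_j(t-\zeta)\le0.\tag{7}$$
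If Algorithm 1 reports "inconsistent", then no vector is admissible. If it returns $\hat v$, then admissible vectors exist and $v^*\le\hat v\le v^*+J\zeta\mathbf 1$.

*Proof.* *Lower bound on admissible vectors.* Let $v$ be admissible, and put $h_j=|\{k\in H:v_k\le v_j\}|\le m$. Then $h_i>h_j$ implies $v_i>v_j$. Moreover, $(j,k)\in\mathcal E_>$ implies $h_j>h_k$, because $j$ is counted in $h_j$ but not in $h_k$.

Write $c=|C|$ and $\underline t=t-(c+1)\zeta$. We claim that throughout the run:

- (a) $v_i\ge\hat v_i-c\zeta$ for all $i\in C$;
- (b) $r_i\le h_i$ for all $i\in N$ with $v_i<\underline t$.

Both statements hold initially, and lowering $t$ preserves them.

Consider an index $j$ with $v_j<\underline t$ and $r_j=h_j$. We show that it may not be promoted. Every $i\in A_j$ has $v_i>v_j$, since either $v_i\ge\underline t$, or (b) gives $h_i\ge r_i>h_j$.

Condition (P1) fails because $l_j\le v_j<t$. For $(j,k)\in\mathcal E_\ge$ we have $v_k\le v_j$, so $k\notin A_j$. For $(j,k)\in\mathcal E_>$ we have $v_k<\underline t$, so $r_k\le h_k<h_j=r_j$. Thus (P2) fails.

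Finally, (A3) gives $s_j(\theta_i-\theta_j)\ge v_i-v_j>0$ for all $i\in A_j$. For $i\in C$, statement (a) gives in addition
$$v_i-v_j>\hat v_i-c\zeta-\underline t=b_i(t-\zeta).$$
Hence $\sigma_j(t-\zeta)>0$, and (P3) fails by (7).

It follows that every promotion preserves (b) for the current $\underline t$. If the promotion settles $j$, then $r_j=m+1>h_j$, so $v_j\ge\underline t=\hat v_j-(c+1)\zeta$. This gives (a) with $c+1$ in place of $c$, and increasing $c$ only weakens (b). The claim is proved. If the run returns $\hat v$, we conclude that $v\ge\hat v-J\zeta\mathbf 1$.

*Inconsistency.* The preceding argument uses (A1) only to exclude (P1), and (P1) cannot hold while $t>\bar l$. In that part of the run, the argument therefore applies to $v-M\mathbf 1$ for every $M$. A settlement there would give $v_j-M\ge\hat v_j-\zeta$ for every $M$, which is impossible.

*Construction of admissible vectors.* Suppose that the run returns $\hat v$. Since $\hat v_j\le\bar l$, the level $\hat v_j$ was reached by an execution of Step 3. Call the state during that execution the *state of $j$*, and let $\bar r_j\le m$ be the rank of $j$ in it. This state has $C=\{i:\hat v_i>\hat v_j\}$, and it is stable at all levels slightly above $\hat v_j$. Indices with the same value have the same state.

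Write $i\succ j$ if $(\hat v_i,\bar r_i)$ is lexicographically larger than $(\hat v_j,\bar r_j)$. Then $i\succ j$ implies that $i\in A_j$ in the state of $j$. Stability gives three facts:

- $\hat v_j\ge l_j$;
- if $(j,k)\in\mathcal E_\ge$, then $k\succ j$ is false;
- if $(j,k)\in\mathcal E_>$, then $j\succ k$.

Let $\chi>0$ be a lower bound on the gaps between distinct entries of $\hat v$, and fix $\beta\in(0,1/2]$. Choose $\tau\in(0,\beta\chi/2]$ so small that the state of each $j$ is stable at level $\hat v_j+\tau$. In that state, choose $s_j\in\mathcal K$ with
$$s_j(\theta_i-\theta_j)>b_i(\hat v_j+\tau)\qquad(i\in A_j).$$
Next choose $\gamma>0$ such that $m\gamma\le\beta\chi/2$, and such that $m\gamma\le s_j(\theta_i-\theta_j)$ whenever $i\succ j$ and $\hat v_i=\hat v_j$. This is possible because the latter numbers are positive. Set
$$v_j=\hat v_j+\beta(\bar l-\hat v_j)+\gamma\bar r_j.$$

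Then $v\ge\hat v\ge l$. Since $m\gamma<(1-\beta)\chi$, we have $v_i>v_j$ if and only if $i\succ j$. So (A2) holds.

To check (A3), let $i\succ j$. If $\hat v_i=\hat v_j$, then $v_i-v_j\le m\gamma\le s_j(\theta_i-\theta_j)$. Otherwise
$$v_i-v_j\le\hat v_i-\hat v_j-\beta\chi+m\gamma\le\hat v_i-\hat v_j-\tau<s_j(\theta_i-\theta_j).$$
Thus $v$ is admissible. Letting $\beta\downarrow0$ gives $v^*\le\hat v$. ∎

### 5.2 Exact evaluation on a general sample space

Under Assumption 2.2, we use the constants
$$D\triangleq\max\Big\{1,\ \max_{i,j}\|\theta_i-\theta_j\|_1\Big\},\qquad\kappa_0\triangleq(D+d)^{d+1}.$$

**Theorem 5.2.** For ordinal data on any sample space, the value problem is solved exactly by $O((m+1)J^2)$ convex programs of the forms (6) and (8), each in at most $J$ variables. Under Assumption 2.2 with rational data, these are linear programs and the algorithm runs in polynomial time.

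*Proof.* Take $\eta=\zeta=0$, so that (7) is trivial. In Step 2, test (P3) by the right-hand side of (6), and promote until no promotion is permitted.

For Step 3, suppose first that $C\ne\emptyset$, and let $j\notin C$. The function $\sigma_j$ is continuous and increasing. It is positive at $t$ and tends to $-\infty$ at $-\infty$. Hence $\{t':\sigma_j(t')\le0\}=(-\infty,\tau_j]$ for some $\tau_j<t$.

By (6), $\sigma_j(t')\le0$ means that some $p\in\Delta(A_j)$ satisfies
$$g\Big(\sum_ip_i(\theta_i-\theta_j)\Big)\le\sum_{i\in C}p_i(\hat v_i-t').$$
Such a $p$ has $\sum_{i\in C}p_i>0$, since otherwise $\sigma_j(t)\le0$. Dividing by this sum and using homogeneity of $g$, we obtain
$$\tau_j=\max\Big\{\sum_{i\in C}q_i\hat v_i-g\Big(\sum_{i\in A_j}q_i(\theta_i-\theta_j)\Big):\ q\in\mathbb R_+^{A_j},\ \sum_{i\in C}q_i=1\Big\}.\tag{8}$$
If $C=\emptyset$, then $\sigma_j$ is constant, and we put $\tau_j=-\infty$.

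Choose $t'=\max_{j\notin C}\max\{l_j,\tau_j\}$. This is a finite, valid choice in Step 3, and it is followed by a promotion. There are at most $(m+1)J$ promotions, with $O(J)$ programs solved between consecutive ones. Proposition 5.1 proves the first assertion.

For the second, scale the data to integers. By Proposition A.2, each new level can be written over the common denominator of the settled values, multiplied by an integer at most $\kappa_0$. So all denominators are at most $\kappa_0^{J}$. By (3) and Proposition 5.1, all levels lie in $[\bar l-D,\bar l+1]$. Every linear program therefore has polynomial size. ∎

The sample space enters these programs only through the values of $g$ on the span of $\Theta$.

### 5.3 Evaluation in near-quadratic time

The preceding implementation, like the sorting algorithm of [16], solves the problem attached to $j$ again whenever another index moves. However, the constraints on the functional $s_j$ only become tighter as long as $r_j$ is unchanged. A single cutting plane run can therefore serve for that whole period.

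A cutting plane method proposes query points $s\in\mathbb R^d$. An *answer* to the query $s$ is a vector $a\ne0$, which defines the *cut* $\{s':\langle a,s'-s\rangle\ge0\}$.

**Theorem 5.3** (Vaidya [14]). Given $\varrho\in(0,1)$, a deterministic cutting plane method stops after $O(d\log(2d/\varrho))$ answers and uses $O(d^3)$ operations on real numbers per query. When it stops, no Euclidean ball of radius $\varrho$ in $[0,1]^d$ lies in all the cuts.

We can now state our main result.

**Theorem 5.4.** Suppose that Assumption 2.2 holds and the data are ordinal. If $m=0$, let $\kappa=1$. If $m>0$, assume that $\Theta\subset\mathbb Z^d$ and let $\kappa=\kappa_0$. For $\epsilon\in(0,1)$, put $\Lambda=\log(2JdD\kappa/\epsilon)$.

There is a deterministic algorithm that uses at most $(m+1)J$ cutting plane runs and
$$O\big((m+1)(J^2d^2+Jd^4)\,\Lambda\big)$$
operations in total. It either reports correctly that no vector is admissible, or returns $\hat v$ with $v^*\le\hat v\le v^*+\epsilon\mathbf 1$. In the benchmark model, it follows that
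$$\psi(X)\le E_{\hat v}(X)\le\psi(X)+\epsilon\qquad\text{for all }X\in\mathcal L.$$

*Proof.* Set $\eta=\epsilon/(J\kappa)$, $\zeta=\kappa\eta=\epsilon/J$ and $\varrho=\eta/(2dD)$.

*Condition (7).* If $m=0$, then $A_j=C$, so $\sigma_j(t-\eta)=\sigma_j(t)-\eta$.

If $m>0$ and $\sigma_j(t)\le\eta$, take the minimizer $p$ in (6) supplied by Proposition A.2, and let $w=\sum_{i\in C}p_i$. If $w>0$, then $w\ge1/\kappa$, and so $\sigma_j(t-\zeta)\le\eta-w\zeta\le0$. If $w=0$, then the $g$-term in (6) is at most $\eta<1/\kappa$ and must vanish. In that case $\sigma_j\le0$ at every level.

*Implementation.* For $j\notin C$, define
$$T_j\triangleq\{s\in\mathcal K:\ s(\theta_i-\theta_j)>b_i(t)\text{ for all }i\in A_j\}.$$
Each unsettled $j$ owns a copy of the method of Theorem 5.3, restarted whenever $r_j$ changes. Let $s_j$ be its current query.

In Step 2, repeat the following actions as long as one applies.

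- If $j$ satisfies (P1) or (P2), promote it.
- If $s_j\notin T_j$, answer the query with the inward normal of a violated inequality of $T_j$. If the copy then stops, promote $j$.

The normals are nonzero because the prospects are distinct. A query with $s_j\in T_j$ is left unanswered for the time being. When no action applies, the points $s_j$ certify that the state is stable.

In Step 3, take
$$t'=\max_{j\notin C}\max\{l_j,e_j\},\qquad e_j\triangleq\max_{i\in C}\{\hat v_i-s_j(\theta_i-\theta_j)\},\tag{9}$$
where $\max\emptyset=-\infty$. Then $t'$ is finite, $t'<t$, and the same points $s_j$ certify stability on $(t',t]$. At level $t'$ at least one action applies.

*Every promotion is permitted.* While $r_j$ is fixed, $A_j$ can only grow and each $b_i(t)$ can only increase. In particular, $b_i(t)$ is zero both just before and just after $i$ is settled. Hence $T_j$ only shrinks, and all cuts received by the current copy contain the current $T_j$. When that copy stops, $T_j$ contains no ball of radius $\varrho$.

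Suppose that $\sigma_j(t)>\eta$ at that moment. Choose $s^\circ\in\mathcal K$ with $s^\circ(\theta_i-\theta_j)>b_i(t)+\eta$ for all $i\in A_j$, and let $\lambda=\eta/D\le1$. For either norm, $[0,1/d]^d\subseteq\mathcal K\subseteq[0,1]^d$. Every point $s$ of the cube
$$(1-\lambda)s^\circ+\lambda[0,1/d]^d$$
therefore lies in $\mathcal K$ and satisfies $|(s-s^\circ)(\theta_i-\theta_j)|\le\lambda D=\eta$. So the cube lies in $T_j$. It contains a ball of radius $\varrho$, which is a contradiction. Thus (P3) holds.

*Cost.* At most $(m+1)J$ copies are started, and each makes $O(d\Lambda)$ queries. A query costs $O(d^3)$ to produce. It costs a further $O(Jd)$ to compute and store the numbers $s_j(\theta_i-\theta_j)$ for all $i$.

For each unsettled $j$, maintain $e_j$ and two flags. The first records whether $s_j\notin\mathcal K$ or $s_j(\theta_i-\theta_j)\le0$ for some $i\in A_j$. The second records (P2). Then $s_j\in T_j$ exactly when the first flag is off and $e_j<t$.

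Store the comparisons in two $J\times J$ tables. The records of $j$ can then be rebuilt in $O(J+d)$ operations when $s_j$ or $r_j$ changes. They can be updated in $O(1)$ operations when another index is promoted. A scan of length $O(J)$ finds the next action or evaluates (9). The total cost is $O\big((m+1)J\cdot d\Lambda\cdot(Jd+d^3)\big)$.

The guarantees follow from Proposition 5.1, Theorem 4.3(iii), and the monotonicity and nonexpansiveness of $v\mapsto E_v$. ∎

**Remark 5.5.** For $m=0$, the whole computation obeys the cost bound for solving $J$ of the linear programs of [16] by the same cutting plane method, in place of order $J^2$ of them. Up to the logarithm, the bound is smaller than the total size of those programs when $d=o(J^{2/3})$. For large $d$, other linear programming solvers may be preferable.

For integer prospects in the benchmark model, one may replace Theorem 5.3 by the rounded ellipsoid method [7, Theorem 3.2.1]. It makes $\mathrm{poly}(d,\Lambda)$ queries, all on a fixed dyadic grid with $\mathrm{poly}(d,\Lambda)$ digits. By (9), all levels lie on that grid as well. The algorithm then takes $(m+1)J^2\,\mathrm{poly}(d,\Lambda)$ bit operations on a random access machine.

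### 5.4 A matching lower bound

The Orthogonal Vectors problem asks whether two sets $U,V\subseteq\{0,1\}^d$ of size $k$ contain $a\in U$ and $b\in V$ with $\langle a,b\rangle=0$. The Orthogonal Vectors hypothesis states that no algorithm solves it in time $k^{2-\alpha}d^{O(1)}$ with $\alpha>0$. It follows from the Strong Exponential Time Hypothesis [15].

**Theorem 5.6.** Assume the Orthogonal Vectors hypothesis. For either norm in Assumption 2.2 and any $\alpha>0$, no algorithm computes a single value $\psi(X)$ to within $1/(3d)$ in time $J^{2-\alpha}d^{O(1)}$. This holds even for prospects in $\{0,1\}^d$ and $O(J)$ weak ordinal comparisons.

*Proof.* Take $Y=\mathbf 1$ and $X=0$. Impose $\rho(a)\ge\rho(Y)$ for $a\in U$, and $\rho(X)\ge\rho(\mathbf 1-b)$ for $b\in V$. Then $k\le J\le2k+2$.

If $\langle a,b\rangle=0$, then $a\le\mathbf 1-b$. Every $\rho\in\mathcal S$ then satisfies $\rho(X)\ge\rho(\mathbf 1-b)\ge\rho(a)\ge\rho(Y)$, so $\psi(X)\ge0$.

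If there is no orthogonal pair, let
$$\rho(Z)=\frac1d\min\Big\{1,\ \min_{b\in V}\langle b,Z\rangle\Big\}.$$
Since $b/d\in\mathcal K$, we have $\rho\in\mathcal R_1$. This function equals $1/d$ at $Y$ and on $U$. It vanishes at $X$ and at every $\mathbf 1-b$. Hence $\rho\in\mathcal S$ and $\psi(X)\le-1/d$. The stated accuracy distinguishes the two cases. ∎

## 6 Graded comparisons

With a positive margin, a low value can force a higher one, so the values can no longer be fixed from the top down. We treat the value problem as a least fixed point problem instead.

### 6.1 Exact evaluation in polynomial time

We use the following recent result of OpenAI. Its query bound was obtained earlier by Chen, Li and Yannakakis [3].

**Theorem 6.1** (see [6, Theorem 4.1]). Let $\lambda,\epsilon\in(0,1)$ be rational. Given query access to a map $f:[0,1]^J\to[0,1]^J$ with $\|f(u)-f(u')\|_\infty\le\lambda\|u-u'\|_\infty$, one can find $u$ with $\|f(u)-u\|_\infty\le\epsilon$. The number of queries and the running time are polynomial in $J$ and the encoding lengths of $\lambda$ and $\epsilon$.

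Our map will not be a contraction, and we need its least fixed point exactly. The proof closes this gap by an error bound.

**Theorem 6.2.** Under Assumption 2.2, the value problem with rational data, arbitrary rational margins, and both weak and strict comparisons can be solved exactly in polynomial time. The same holds for the evaluation of $\psi(X)$ at a rational $X$.

*Proof.* Scale $\Theta$, $l$ and the margins to integers. Add a constant to $l$ so that $\bar l=D$. These operations only scale and translate $v^*$.

From any admissible vector we may subtract a nonnegative constant so that (A1) holds with equality somewhere. By (3), the result lies in $[0,2D]^J$. So every admissible vector dominates an admissible vector in this box.

*Step 1: a fixed point formulation when $\mathcal E_>=\emptyset$.* Let $R=2D+1$. For $u\in[0,R]^J$, put
$$\Phi(u)_j=\min\Big\{R,\ \max\Big\{l_j,\ E_u(\theta_j),\ \max_{(j,k,\delta)\in\mathcal E_\ge}(u_k+\delta)\Big\}\Big\}.$$
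Since $E_u(\theta_j)\ge u_j$, the map $\Phi$ sends the box into itself. It is increasing and nonexpansive for $\|\cdot\|_\infty$. By (4), it can be evaluated by linear programming.

By Tarski's theorem, there is a least $u^*$ in the box with $\Phi(u^*)\le u^*$. By Theorem 4.3(i), a vector $u\in[0,R)^J$ is admissible exactly when $\Phi(u)\le u$. Hence admissible vectors exist if and only if $\max_ju^*_j<R$, and then $v^*=u^*$.

*Step 2: an error bound.* For $\xi\in[0,1]$, the inequality $\Phi(u)\le u+\xi\mathbf 1$ holds if and only if there are $s_1,\dots,s_J\in\mathcal K$ such that each $j$ satisfies one of two alternatives:

- $R\le u_j+\xi$;
- $l_j$ and all $u_k+\delta$ with $(j,k,\delta)\in\mathcal E_\ge$ are at most $u_j+\xi$, and for each $i$, one of $u_i$ and $u_i-s_j(\theta_i-\theta_j)$ is at most $u_j+\xi$.

Fixing all the alternatives defines a polytope of triples $(u,s,\xi)$ in $[0,R]^J\times\mathcal K^J\times[0,1]$. By Cramer's rule, we can compute an integer $Q$ of polynomial length that bounds the denominators of the vertex coordinates of all these polytopes.

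Every point of these polytopes with $\xi=0$ has $u\ge u^*$. Write a point $(u^*,s,0)$ as a convex combination of vertices. All vertices used have $\xi=0$, and therefore $u=u^*$. So the entries of $u^*$ have denominators at most $Q$.

Now let $(u,s,\xi)$ lie in one of the polytopes, with $Q\xi<1$, and write it as a convex combination of vertices. A vertex with positive last coordinate has last coordinate at least $1/Q$. Such vertices thus carry total weight at most $Q\xi$. The other vertices have $u$-part at least $u^*$. We obtain
$$\Phi(u)\le u+\xi\mathbf 1\ \Longrightarrow\ u\ge(1-Q\xi)u^*\ge u^*-RQ\xi\mathbf 1.\tag{10}$$

*Step 3: discounting.* Let $1-\lambda=1/(8R^2Q^3)$, and let $u^\lambda$ be the fixed point of the contraction $\lambda\Phi$. This contraction maps $\{u:0\le u\le u^*\}$ into itself, so $u^\lambda\le u^*$. Also $\Phi(u^\lambda)\le u^\lambda+(1-\lambda)R\mathbf 1$. Hence (10) gives $\|u^\lambda-u^*\|_\infty\le1/(8Q^2)$.

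After rescaling the box, Theorem 6.1 finds $w$ with $\|\lambda\Phi(w)-w\|_\infty\le(1-\lambda)/(8Q^2)$. Then $\|w-u^\lambda\|_\infty\le1/(8Q^2)$, and so $\|w-u^*\|_\infty\le1/(4Q^2)$. Distinct fractions with denominators at most $Q$ differ by at least $1/Q^2$. Continued fractions therefore recover $u^*$ in polynomial time.

*Step 4: strict comparisons.* For $\mu\ge0$, replace each strict inequality by $v_j-v_k\ge\delta+\mu$. Let $v^\mu\in[0,2D]^J$ be the least solution of the modified problem, when it exists. A vector is admissible if and only if it solves the modified problem for some $\mu>0$.

The triples $(v,s,\mu)\in[0,2D]^J\times\mathcal K^J\times[0,1]$ that satisfy the modified constraints again form a finite union of polytopes. Let $Q$ now bound the denominators of their vertices.

Suppose that admissible vectors exist. Then $v^\mu\downarrow v^*$ as $\mu\downarrow0$. One polytope $P$ contains triples $(v^\mu,s^\mu,\mu)$ for a sequence $\mu\downarrow0$. It therefore contains a point $(v^*,s,0)$, and it has a vertex with $\mu\ge1/Q$.

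The points of $P$ with $\mu>0$ are dense in $P$ and have admissible $v$-part. Hence $v\ge v^*$ on $P$. As in Step 2, the entries of $v^*$ have denominators at most $Q$. The segment from $(v^*,s,0)$ to the vertex just mentioned shows that, for $0<\mu\le1/Q$, the vector $v^\mu$ exists and
$$v^*\le v^\mu\le v^*+2DQ\mu\mathbf 1.$$

Now apply the algorithm for weak comparisons with $\mu=1/(8DQ^3)$. If the modified problem has no solution, then no vector is admissible. Otherwise, continued fractions recover $v^*$ from $v^\mu$. The assertion about $\psi(X)$ follows from Theorem 4.3. ∎

### 6.2 Connection with stochastic games

A *simple stochastic game* [4] has vertices $1,\dots,q$. Vertex $1$ is a losing sink and vertex $2$ is a winning sink. Every other vertex $x$ has two successors $a=a(x)$ and $b=b(x)$, and carries one operation $\mathrm{op}_x$: maximum, minimum or average. The value vector $\nu$ is the least $w\in[0,1]^q$ such that
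$$w_2=1,\qquad w_x\ge\mathrm{op}_x(w_a,w_b)\quad(x\ge3).\tag{11}$$
It satisfies (11) with equality and has $\nu_1=0$.

Whether $\nu$ can be computed in polynomial time was open for more than thirty years. The next theorem shows that any proof of Theorem 6.2 must answer that question.

**Theorem 6.3.** Let $d=2$, with either norm in Assumption 2.2. From a simple stochastic game one can construct, in polynomial time, a benchmark, prospects $X_1,\dots,X_q$, and weak comparisons with margins in $\{0,1\}$ such that $\psi(X_x)=\nu_x$ for all $x$.

*Proof.* *Construction.* Let $K=60q$ and $f=(0,-K)$. For the supremum norm, take $e=(1,1)$ and $s_\alpha=(1-\alpha/K,\alpha/K)$. For the other norm, take $e=(1,0)$ and $s_\alpha=(1,\alpha/K)$. In both cases $g(e)=1$, and for $0\le\alpha\le K$,
$$s_\alpha\in\mathcal K,\qquad s_\alpha(e)=1,\qquad s_\alpha(f)=-\alpha.$$

Put $P_j=10j^2e+jf$, $X_x=P_{3x}$ and $Y=X_1$. Let $\gamma_x=0$ at a minimum vertex and $\gamma_x=1$ at an average vertex. For these two types, put
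$$M_x=\tfrac12(P_{3x-2}+P_{3x-1})-\gamma_xe.$$
Impose the following comparisons.

- $\rho(X_x)\ge\rho(Y)$ for all $x$, and $\rho(X_2)\ge\rho(Y)+1$.
- At a maximum vertex: $\rho(X_x)\ge\rho(X_a)$ and $\rho(X_x)\ge\rho(X_b)$.
- At a minimum or average vertex: $\rho(P_{3x-2})\ge\rho(X_a)$, $\rho(P_{3x-1})\ge\rho(X_b)$ and $\rho(X_x)\ge\rho(M_x)+\gamma_x$.

*Lower bound.* Take $\rho\in\mathcal S$ and subtract a constant so that $\rho(Y)=0$. Let $w_x=\min\{1,\rho(X_x)\}\in[0,1]$. Then (11) holds at the winning sink and at maximum vertices. It holds at minimum vertices by quasi-concavity.

At an average vertex, let $\bar w=(w_a+w_b)/2$. Then $M_x$ is the midpoint of
$$P_{3x-2}-(1+w_a-\bar w)e\qquad\text{and}\qquad P_{3x-1}-(1+w_b-\bar w)e.$$
Both coefficients in parentheses are nonnegative, so (1) gives $\rho\ge\bar w-1$ at both points. Hence $\rho(M_x)\ge\bar w-1$ and $w_x\ge\bar w$. It follows that $w\ge\nu$, and thus $\psi(X_x)\ge\nu_x$.

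*Upper bound.* Assign the value $\nu_x$ to $X_x$. At a minimum or average vertex, assign $\nu_a$, $\nu_b$ and $\nu_x-\gamma_x$ to $P_{3x-2}$, $P_{3x-1}$ and $M_x$, respectively. Conditions (A1) and (A2) hold, and any two values differ by at most $2$. It remains to check (A3).

At $P_k$, use $\alpha=20k$. Then $s_\alpha(P_j-P_k)=10(j-k)^2$. So $s_\alpha(Z-P_k)\ge4$ for every other prospect $Z$ in the construction.

At $M_x$, let $k=3x-2$ and $\beta=(2-\gamma_x)(\nu_b-\nu_a)\in[-2,2]$. Use $\alpha=10(2k+1)-\beta\in[0,K]$. Then
$$s_\alpha(P_j-M_x)=10(j-k)(j-k-1)+\beta\big(j-k-\tfrac12\big)+\gamma_x.$$
For $j\notin\{k,k+1\}$ this is at least $17$. Consequently $s_\alpha(M_y-M_x)\ge16$ for $y\ne x$.

For $j=k$ and $j=k+1$, the expression equals $\gamma_x-\beta/2$ and $\gamma_x+\beta/2$. At an average vertex, these are exactly the differences of the assigned values. At a minimum vertex, at most one of $P_k,P_{k+1}$ has a larger value than $M_x$. At that point, the expression and the difference of values both equal $|\nu_a-\nu_b|$.

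The assignment is therefore admissible, and Theorem 4.3(iii) gives $\psi(X_x)\le\nu_x$. ∎

## 7 Optimization of the robust choice function

Let $\mathcal Z$ be a nonempty convex set of decisions, and let $G:\mathcal Z\to\mathcal L$ be concave. The PRO problem is to maximize $\psi(G(z))$. We record that the binary search of [16, 17] remains valid in all the models above.

**Proposition 7.1.** Suppose that $\mathcal S\ne\emptyset$. Given $v^*$, the PRO problem reduces to $O(\log J)$ convex programs. If the vector $\hat v$ of Theorem 5.4 is used instead, every maximizer of $E_{\hat v}(G(\cdot))$ is $\epsilon$-optimal.

*Proof.* Relabel so that $v^*_1\ge\dots\ge v^*_J$. By (4), the optimal value is $\max_k\min\{v^*_k,\Gamma_k\}$, where
$$\Gamma_k=\sup_{z\in\mathcal Z,\ p\in\Delta(N_k)}\Big\{\sum_ip_iv_i^*-g\Big(\sum_ip_i\theta_i-G(z)\Big)\Big\}.$$
The objective is jointly concave because $g$ is convex and increasing. The sequence $\Gamma_k$ increases and $v_k^*$ decreases, so bisection finds the first $k$ with $\Gamma_k\ge v_k^*$. The maximum is attained at that index or the preceding one, or at $J$ if there is no such index. The last assertion follows from $0\le E_{\hat v}-\psi\le\epsilon$. ∎

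## 8 Conclusion

The robust choice function of [8] can be computed to high accuracy in time nearly quadratic in the number of elicited prospects. Under the Orthogonal Vectors hypothesis, that exponent is the right one. Exact evaluation extends to arbitrary sample spaces and strict answers. On finite sample spaces it extends, in polynomial time, to answers with margins.

Two questions remain open. The near-quadratic algorithm depends logarithmically on the accuracy, and we do not know whether exact values can be obtained at the same cost. We also do not know whether the factor $m+1$ for strict comparisons is necessary.

## Appendix A. Basic results

The first proposition is a form of the Mazur–Orlicz theorem.

**Proposition A.1.** The set $\mathcal K$ is compact for pointwise convergence, and (2) holds.

*Proof.* The set $\mathcal K$ is a closed subset of $\prod_{Z\in\mathcal L}[-g(-Z),g(Z)]$, so it is compact. Hence $\{(s(a_i))_{i\in A}:s\in\mathcal K\}$ is a compact convex subset of $\mathbb R^A$. The minimax theorem for this set and $\Delta(A)$ gives
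$$\max_{s\in\mathcal K}\min_{p\in\Delta(A)}\sum_ip_i(s(a_i)-b_i)=\min_{p\in\Delta(A)}\max_{s\in\mathcal K}\sum_ip_i(s(a_i)-b_i).$$
By the Hahn–Banach theorem, $\max_{s\in\mathcal K}s(Z)=g(Z)$ for every $Z$. This proves (2). ∎

The second proposition controls the denominators in (6) and (8).

**Proposition A.2.** Suppose that Assumption 2.2 holds and $\Theta\subset\mathbb Z^d$. Let $j\in N$, $\emptyset\ne B\subseteq A\subseteq N$ and $b\in\mathbb R^A$. If the problem
$$\min\Big\{g\Big(\sum_{i\in A}q_i(\theta_i-\theta_j)\Big)-\sum_{i\in A}q_ib_i:\ q\ge0,\ \sum_{i\in B}q_i=1\Big\}$$
is bounded below, then it has a minimizer at which all $q_i$ and the $g$-term are integer multiples of $1/k$, for one positive integer $k\le\kappa_0$.

*Proof.* For $\|\cdot\|_1$, introduce $z,y\in\mathbb R^d_+$ with $\sum_iq_i(\theta_i-\theta_j)-z+y=0$, and replace the $g$-term by the sum of the entries of $z$. For $\|\cdot\|_\infty$, use $z\mathbf 1$ with a scalar $z\ge0$, and replace the $g$-term by $z$.

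In either case we obtain a feasible linear program in standard form with $d+1$ independent equations. It is bounded below, so it has an optimal basic solution. At any optimum, the cost of $z$ equals the $g$-term.

The right-hand side is integral, and every column is an integer vector of $1$-norm at most $D+d$. The determinant of the basis therefore has absolute value $k\le(D+d)^{d+1}$. Cramer's rule completes the proof. ∎
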